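\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage{mathrsfs}
\usepackage{geometry}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\Geo}{Geo}
\DeclareMathOperator{\GeoOpt}{GeoOpt}

\begin{document}

\title[Forks of geodesics and optimal maps]
{Forks of geodesics and existence of optimal transport maps in strongly non-branching spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Ambrosio and Rajala on optimal maps in
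strongly non-branching doubling spaces with non-branching tangents. It rests on
one blow-up of the two-point monotonicity inequality and uses neither Kantorovich
potentials nor slopes. The original hypothesis on the interpolating measures is
not needed, and so the optimal plan is also unique.
\end{abstract}

\maketitle

\section{Introduction}

Let $\mu$ and $\nu$ be probability measures on a metric space $(X,d)$. Monge's
problem with quadratic cost asks for a map $T$ that pushes $\mu$ to $\nu$ and
minimizes
\[
 \int_X d^2(x,T(x))\,d\mu(x).
\]
Kantorovich's relaxation replaces maps by plans, which may divide the mass at a
point among several destinations. Optimal plans exist in great generality, and
the issue is to show that they do not in fact divide mass.

For absolutely continuous $\mu$ this was done by Brenier \cite{B1991} in Euclidean
spaces, by McCann \cite{M2001} on Riemannian manifolds and by Bertrand
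\cite{B2008} in Alexandrov spaces. Gigli \cite{G2012} treated non-branching spaces
with a lower Ricci curvature bound. Cavalletti and Huesmann \cite{CH2015} and Kell
\cite{K2017} replaced the curvature bound by a weak measure contraction property.

The main theorem of Ambrosio and Rajala \cite[Theorem~4.3]{AR2014} has hypotheses
of a different kind. The space is strongly non-branching, carries a doubling
measure $m$ and has a non-branching tangent at $m$-almost every point. The theorem
says that an optimal geodesic plan $\pi$ starting from $\mu\ll m$ is given by a
map, provided that its marginals at small times $s$ satisfy
\begin{equation}\label{eq:entropy}
 (e_s)_\#\pi=\rho_s m,\qquad
 \limsup_{s\downarrow0}\int_X\rho_s\log\rho_s\,dm<\infty.
\end{equation}
Their idea is that two transport geodesics leaving one point, a \emph{fork}, lead
to branching in a tangent space. For this one needs a third geodesic that arrives
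at the fork and is prolonged by both. They obtain it from a direction of steepest
ascent of a Kantorovich potential. This takes a new notion of slope, its
measurability, its upper gradient property, and a refinement of the metric Brenier
theorem of \cite{AGS2014}, which is where \eqref{eq:entropy} is used.

We keep their final contradiction but find the third geodesic in the transport
itself. If the forks fill a set of positive measure, then after blowing up at a
typical one there is a fork at every point of the tangent. So we follow a
\emph{longest} transport geodesic out of the base point and look at the fork we
arrive at. Monotonicity forces both arms of that fork to prolong the geodesic we
came along. This argument is Proposition~\ref{prop:forks}. It gives the theorem
without \eqref{eq:entropy}, and with uniqueness: see Theorem~\ref{thm:main}.

Several ingredients have been used before. Champion and De~Pascale
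\cite{CDP2010,CDP2014} obtained optimal maps from monotonicity and density
arguments, without potentials. Rajala and Schultz \cite{RS2022} did so in
Alexandrov spaces by means of Euclidean charts, and they sort forks by their rate
of separation, as we do. Closest in method is the work of Li, Magnabosco and
Schultz \cite{LMS2024}, who combine monotonicity with the fact that a doubling
measure charges thin cones around geodesics. They assume a locally uniform bound
on the first variation of the distance, which is not among the hypotheses of
\cite{AR2014}. Moving the base point of a blow-up by a density argument goes back
to Preiss \cite{P1987} and, for metric tangents, to Le~Donne \cite{LD2011}. What
we add is the use of a second fork, reached along a longest geodesic, to produce
branching in the tangent.

\section{Non-branching spaces and their tangents}

We adopt the conventions of \cite{AR2014}. All metric spaces, tangents included,
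are complete and separable, and measures are Borel and finite on bounded sets. A
nonzero measure $m$ is \emph{doubling} if $m(B(x,2r))\le Cm(B(x,r))$ with one
constant $C$ for all $x\in X$ and $0<r<\diam(X)$. In that case every ball of
radius $r$ is covered by a number of balls of radius $\epsilon r$ that depends
only on $C$ and $\epsilon$.

Let $\Geo(X)$ be the set of curves $\gamma\colon[0,1]\to X$ with
$d(\gamma_s,\gamma_t)=|s-t|\,l(\gamma)$ for all $s,t$, where
$l(\gamma)=d(\gamma_0,\gamma_1)$ is the length. It is complete and separable in
the uniform distance. We write $e_t(\gamma)=\gamma_t$. The space $X$ is
\emph{geodesic} if every pair of points is joined by an element of $\Geo(X)$.

\begin{definition}
A geodesic space $X$ is \emph{non-branching} if two elements of $\Geo(X)$ that
agree at time $0$ and at some time in $(0,1)$ are equal. It is \emph{strongly
non-branching} if
\begin{equation}\label{eq:snb}
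 \liminf_{t\downarrow0}\frac{d(\alpha_t,\beta_t)}{d(\alpha_0,\alpha_t)}>0
\end{equation}
whenever $\alpha,\beta\in\Geo(X)$ satisfy $\alpha_0=\beta_0$,
$\alpha_1\ne\beta_1$ and $l(\alpha)>0$.
\end{definition}

\begin{definition}
A space $(Y,d_Y)$ is a \emph{tangent} of $X$ at $x$, along the scales
$r_n\downarrow0$, if for some $y\in Y$ and every $R>0$ the rescaled balls
$(\overline B(x,Rr_n),d/r_n)$ converge to $\overline B_Y(y,R)$ in the
Gromov--Hausdorff distance.
\end{definition}

We need two standard facts about a space $X$ with a doubling measure $m$, and
include their proofs. For the second, compare \cite[Lemma~3.3]{LD2011}.

\begin{lemma}\label{lem:limit}
Let $Y$ be a tangent at $x$ along $(r_n)$, and let $z_n^1,\dots,z_n^k\in X$
satisfy $d(x,z_n^i)=O(r_n)$. Then there are $z^1,\dots,z^k\in Y$ such that, along
a subsequence, $d(z_n^i,z_n^j)/r_n\to d_Y(z^i,z^j)$ for all $i,j$.
\end{lemma}

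\begin{proof}
Take $R$ with all $z_n^i\in\overline B(x,Rr_n)$. There are maps
$f_n\colon\overline B(x,Rr_n)\to\overline B_Y(y,R)$ that change the distance
$d/r_n$ by $o(1)$, uniformly. The ball $\overline B_Y(y,R)$ is compact, since it
is complete and is a limit of uniformly totally bounded spaces. Let
$z^i=\lim f_n(z_n^i)$ along a subsequence.
\end{proof}

\begin{lemma}\label{lem:dense}
If $E\subset X$ is compact, then $m$-almost every $x\in E$ satisfies
\begin{equation}\label{eq:dense}
 \dist(z,E)=o(d(z,x))\qquad\text{as }z\to x.
\end{equation}
\end{lemma}

\begin{proof}
Fix $\epsilon\in(0,1)$. It suffices to show that the set $P$ of $x\in E$ with
$\limsup_{z\to x}\dist(z,E)/d(z,x)>\epsilon$ is null. Let $\eta>0$ be small. Each
$x\in P$ is the center of a ball $B=B(x,2s)$, with $2s<\eta$, that contains a ball
$B'=B(z,\epsilon s)$ disjoint from $E$. By the basic covering lemma
\cite[Theorem~1.2]{H2001}, we can select countably many disjoint such balls $B_i$
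whose fivefold enlargements cover $P$. By doubling,
\[
 \sum_i m(5B_i)\le C_\epsilon\sum_i m(B_i')
 \le C_\epsilon\, m\bigl(\{0<\dist(\cdot,E)<\eta\}\bigr),
\]
and the right-hand side tends to $0$ with $\eta$.
\end{proof}

\section{Forks in monotone sets of geodesics}

\begin{definition}
A set $G\subset\Geo(X)$ is \emph{monotone} if
\begin{equation}\label{eq:monotone}
 l(\gamma)^2+l(\alpha)^2\le d^2(\alpha_0,\gamma_1)+d^2(\gamma_0,\alpha_1)
 \qquad\text{for all }\gamma,\alpha\in G.
\end{equation}
For $\delta\in(0,1]$, a \emph{$\delta$-fork at $x$} is a pair
$\alpha,\beta\in\Geo(X)$ with $\alpha_0=\beta_0=x$ and
\[
 d(\alpha_t,\beta_t)\ge\delta t\qquad\text{for all }t\in[0,\delta].
\]
We write $E(G,\delta)$ for the set of points at which two elements of $G$ form a
$\delta$-fork.
\end{definition}

\begin{proposition}\label{prop:forks}
Let $m$ be a doubling measure on $X$, and suppose that $X$ has a non-branching
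tangent at $m$-almost every point. If $G\subset\Geo(X)$ is compact and monotone
and $\delta\in(0,1]$, then $E=E(G,\delta)$ is compact and $m(E)=0$.
\end{proposition}

\begin{proof}
The $\delta$-forks form a closed subset of $G\times G$, so $E$ is compact. Suppose
that $m(E)>0$. Then some $x\in E$ satisfies \eqref{eq:dense} and has a
non-branching tangent $Y$, along scales $r_n\le\delta$. By compactness, among the
geodesics of $G$ starting at $x$ there is a longest one, $\gamma$. Its length $L$
is positive because $x\in E$.

By \eqref{eq:dense} there are $x_n\in E$ with $d(x_n,\gamma_{r_n})=o(r_n)$. Choose
a $\delta$-fork $\alpha^n,\beta^n\in G$ at $x_n$. Pass to a subsequence along
which $\alpha^n\to\alpha$ and $\beta^n\to\beta$ in $G$, and along which the four
points
\[
 x,\quad x_n,\quad \alpha^n_{r_n},\quad \beta^n_{r_n}
\]
have limits $p,q,a,b\in Y$ in the sense of Lemma~\ref{lem:limit}. The lemma
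applies because lengths are bounded on $G$. With $\ell=l(\alpha)$ we have
\[
 d_Y(p,q)=L,\qquad d_Y(q,a)=\ell,\qquad d_Y(a,b)\ge\delta.
\]
Since $\alpha\in G$ starts at $x$, the choice of $\gamma$ gives $\ell\le L$.

We claim that $q$ is a midpoint of $p$ and $a$. Put $D=d_Y(p,a)$ and
$\ell_n=l(\alpha^n)$, so that $\ell_n\to\ell$. By the triangle inequality,
\begin{align*}
 d(x_n,\gamma_1)&\le d(x_n,\gamma_{r_n})+(1-r_n)L=L-r_nL+o(r_n),\\
 d(x,\alpha^n_1)&\le d(x,\alpha^n_{r_n})+(1-r_n)\ell_n
   =\ell_n+r_n(D-\ell)+o(r_n).
\end{align*}
Inserting these bounds in \eqref{eq:monotone} for $\gamma$ and $\alpha^n$ gives
\[
 L^2+\ell_n^2\le L^2+\ell_n^2+2r_n(\ell D-\ell^2-L^2)+o(r_n).
\]
The coefficient of $r_n$ is therefore nonnegative. Using also $D\le L+\ell$ and
$\ell\le L$, we get
\[
 L^2+\ell^2\le\ell D\le\ell(L+\ell)\le L^2+\ell^2.
\]
Equality holds throughout, so $\ell=L$ and $D=2L$, which is the claim.

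The same argument with $\beta^n$ in place of $\alpha^n$ shows that $q$ is a
midpoint of $p$ and $b$. Follow a geodesic of $Y$ from $p$ to $q$, and continue it
by a geodesic to $a$ or by a geodesic to $b$. This gives two elements of $\Geo(Y)$
that agree on $[0,\frac12]$ and end at $a\ne b$, although $Y$ is non-branching.
\end{proof}

\section{Optimal transport in strongly non-branching spaces}

\subsection{Optimal geodesic plans}

Let $X$ be geodesic, and let $\mathscr P(X)$ be the set of its Borel probability
measures. For $\mu,\nu\in\mathscr P(X)$, the number $W_2^2(\mu,\nu)$ is the
infimum of $\int d^2\,d\sigma$ over all $\sigma\in\mathscr P(X\times X)$ with
marginals $\mu$ and $\nu$. Suppose that it is finite. Then $\GeoOpt(\mu,\nu)$
denotes the convex set of those $\pi\in\mathscr P(\Geo(X))$ for which
$(e_0,e_1)_\#\pi$ is a minimizer. It is nonempty, since a minimizer exists
\cite[Theorem~4.1]{V2009} and lifts to $\Geo(X)$ by a measurable choice of
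geodesics.

We use only one consequence of optimality: any two points $(x,y)$ and $(x',y')$ in
the support of a minimizer satisfy
\[
 d^2(x,y)+d^2(x',y')\le d^2(x',y)+d^2(x,y').
\]
Otherwise, exchanging the destinations of two small equal masses near these points
would lower the cost. This is the two-point case of cyclical monotonicity; see
\cite[Theorem~5.10(ii)]{V2009}. Since $(e_0,e_1)$ is continuous, it follows that
$\spt\pi$ is monotone for every $\pi\in\GeoOpt(\mu,\nu)$.

\subsection{Existence and uniqueness of the optimal map}

\begin{theorem}\label{thm:main}
Let $(X,d)$ be a strongly non-branching geodesic space with a doubling measure
$m$, and suppose that $X$ has a non-branching tangent at $m$-almost every point.
Let $\mu,\nu\in\mathscr P(X)$ satisfy $\mu\ll m$ and $W_2(\mu,\nu)<\infty$, and
let $\pi\in\GeoOpt(\mu,\nu)$. Then there is a Borel map $T\colon X\to X$ with
$\gamma_1=T(\gamma_0)$ for $\pi$-almost every $\gamma$. Moreover, $\pi$ is the
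only element of $\GeoOpt(\mu,\nu)$.
\end{theorem}

\begin{proof}
By inner regularity there are compact sets
$G_1\subset G_2\subset\dots\subset\spt\pi$ whose union $G$ has full $\pi$-measure.
By Proposition~\ref{prop:forks}, the Borel set $N=\bigcup_kE(G_k,1/k)$ is
$m$-null, and hence $\mu$-null.

Suppose that two distinct geodesics $\alpha,\beta\in G$ start at the same point
$x$. One of them, say $\alpha$, is nonconstant. Choose $s$ with
$\alpha_s\ne\beta_s$. Applying \eqref{eq:snb} to $t\mapsto\alpha_{st}$ and
$t\mapsto\beta_{st}$ gives $\liminf_{t\downarrow0}d(\alpha_t,\beta_t)/t>0$. So for
large $k$ the two geodesics lie in $G_k$ and form a $1/k$-fork, and therefore
$x\in N$.

Thus each point $x$ of the Borel set $e_0(G)\setminus N$ is the starting point of
exactly one geodesic $S(x)\in G$, and $\gamma=S(\gamma_0)$ for $\pi$-almost every
$\gamma$. The map $S$ is Borel, because for closed $F\subset\Geo(X)$ we have
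$S^{-1}(F)=\bigcup_ke_0(G_k\cap F)\setminus N$. Set $T=e_1\circ S$ on
$e_0(G)\setminus N$, and $T(x)=x$ elsewhere.

Finally, let $\pi'\in\GeoOpt(\mu,\nu)$, and construct $S$ for the plan
$\frac12(\pi+\pi')$. Then $\gamma=S(\gamma_0)$ almost everywhere for both $\pi$
and $\pi'$, so $\pi=S_\#\mu=\pi'$.
\end{proof}

\begin{remark}
Theorem~4.3 of \cite{AR2014} is the existence of $T$ under the additional
hypothesis \eqref{eq:entropy}. That hypothesis does not follow from the others.
Take a doubling measure $m$ on $\R$ concentrated on a Lebesgue null set $Z$
\cite{BA1956}. Let $\mu$ be its normalized restriction to $[0,1]$, and let $\nu$
be the translate of $\mu$ by $1$. The optimal plan is the translation, so
$(e_s)_\#\pi(Z)=\mu(Z-s)$. By Fubini's theorem this vanishes for almost every $s$,
and for those $s$ the measure $(e_s)_\#\pi$ is singular with respect to $m$.
\end{remark}

Theorem~\ref{thm:main} applies to a finite dimensional Alexandrov space whose
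volume measure is doubling. Such a space is strongly non-branching and has
Euclidean tangents almost everywhere; see \cite[Section~2.2]{RS2022}. In
\cite{AR2014} this application also needs Petrunin's displacement concavity
theorem, in order to verify \eqref{eq:entropy}. That step is now unnecessary.

The lower limit in \eqref{eq:snb} matters in our proof, because the fork at $x_n$
must be open at a scale $r_n$ dictated by the point $x$. We therefore make no
claim about the variant in \cite[Remark~4.4]{AR2014}, which has an upper limit in
\eqref{eq:snb} and a stronger hypothesis on tangents. The separate results of
\cite{AR2014} on slopes and on the differentiability of potentials are neither
used nor reproved here.

\end{document}
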